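# Optimal dimension reduction for regression without structural assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the composite model $r=g\circ h$ of Paris (2014), the link $g$ is $\beta$-Hölder with $\beta\ge1$, while the reduction $h$ is constrained only through the metric entropy of its class. We ask how large this class must be for every $\gamma$-Hölder function of $p$ variables to have reduced dimension at most $\ell<p$, approximately or exactly. The trivial choice $h=r$ has optimal order if and only if $\gamma(\ell-1)\le\beta(p-1)$. Beyond this threshold, discontinuous reductions do polynomially better. We determine, up to constants, the smallest excess risk achievable with a given number of reductions. We also find, up to a logarithmic factor, the minimax rate for learning a reduction from data, which can be faster than $1/n$. Finally, we obtain the critical entropy exponent for exact representation, for all smooth functions when $\beta=1$ and for those without critical points when $\beta>1$.

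**Index Terms** – Regression, nonlinear dimension reduction, metric entropy, minimax rates, superpositions of functions.

**AMS Classification** – 62G08, 41A46, 26B40.

**Contents** – 1 Introduction. 2 Model and statistical methodology. 3 Results. 4 Proofs. A Appendix.

## 1 Introduction

### 1.1 Dimension reduction with nonregular features

Let $r(x)=\mathbb E(Y|X=x)$ be the regression function of a real response $Y$ on a predictor $X\in\mathbb R^p$. If $r$ is only known to be $\gamma$-Hölder, the best mean squared error attainable from $n$ observations is of order $n^{-2\gamma/(2\gamma+p)}$ (Stone, 1982). Dimension reduction seeks to replace $X$ by a shorter vector $h(X)$ that retains what is needed to predict $Y$.

Paris (2014) formalizes this by assuming that $r=g\circ h$, where $g$ is $\beta$-Hölder and $h$ belongs to a given class $\mathcal H$. Let $\mathcal H_\ell$ be the set of $h\in\mathcal H$ whose range spans at most $\ell$ dimensions. The reduced dimension $d$ of $r$ is the least $\ell$ for which $h$ can be taken in $\mathcal H_\ell$. The reductions need not be continuous. They are only required to be bounded and to satisfy an entropy condition

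$$H(\varepsilon,\mathcal H_\ell)\le C\varepsilon^{-s},\qquad\varepsilon>0.\tag{1.1}$$

If $\beta\ge1$, $\beta>\ell/2$ and $s\le\ell/\beta$, Paris shows that functions with $d\le\ell$ can be estimated at the $\ell$-dimensional rate, up to a logarithmic factor.

### 1.2 When is a low reduced dimension an assumption?

With so much freedom in $h$, it is not clear how much the condition $d\le\ell$ says about $r$. If the link were unrestricted, one injective real-valued $h$ would represent every function. If the class were unrestricted, the choice $h=r$ would give $d=1$ for every $\gamma$-Hölder function, with $s=p/\gamma$ in (1.1). The model lies between these extremes.

**Our question** – How large must $\mathcal H_\ell$ be for every $\gamma$-Hölder function to have reduced dimension at most $\ell$, exactly or up to a given excess risk? How many observations are needed to find a suitable $h$?

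We show that a reduction can be much cheaper to describe, and to learn, than the function it reduces. This happens exactly when

$$\gamma(\ell-1)>\beta(p-1).\tag{1.2}$$

For Lipschitz links, for example, the infimum of the exponents $s$ for which a whole $\gamma$-Hölder ball can have $d\le\ell$ is

$$\min\left\{\frac p\gamma,\ \frac p{\gamma-1}\cdot\frac{p-\ell}{p-1}\right\}.$$

The closest earlier results come from Hilbert's thirteenth problem. The classical obstruction to smooth superpositions is due to Vitushkin (1954) and was recast as a comparison of entropies by Kolmogorov and Tikhomirov (1959). By Lemmas 4.1 and 4.2 of Paris (2014), the composite class has entropy $O(\varepsilon^{-\ell/\beta}+\varepsilon^{-s})$. The comparison therefore gives $s\ge p/\gamma$ when $\gamma/\beta<p/\ell$. It gives nothing when $\gamma/\beta\ge p/\ell$, which is the only range where a model with $s\le\ell/\beta$ can contain a Hölder ball.

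In the positive direction, Kolmogorov (1957) represents all continuous functions with fixed inner functions. Schmidt-Hieber (2021) uses one discontinuous inner function, with values in a Cantor set, to obtain links of Hölder exponent smaller than one. He notes that higher smoothness of $r$ does not pass to the link. Maiorov (1999) treats approximation by sums of ridge functions, where the inner functions are linear.

The statistical literature mostly assumes that a reduction exists. It then estimates the composite function (Juditsky et al., 2009; Baraud and Birgé, 2014; Schmidt-Hieber, 2020; Wu and Maggioni, 2026) or the reduction (Lee et al., 2013; Choi et al., 2026). Yu et al. (2026) test how many coordinates of a learned representation are needed. To our knowledge, the question above has not been studied, and the threshold (1.2) and the exponents below are new.

Several of our tools are borrowed. Folding a signal into fewer dimensions goes back to Shannon (1949), and smooth functions built on nested cubes to Whitney (1935). The use of semialgebraic sets to control near-critical points and iterated images is due to Yomdin (1983, 1987) and Gromov (1987).

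### 1.3 Organization of the paper

Section 2 fixes the setting and explains the construction informally. The theorems are stated in Section 3 and proved in Section 4. The Appendix lists the known facts on which the proofs rely.

## 2 Model and statistical methodology

### 2.1 The model

Throughout, $X$ has the uniform distribution $\mu$ on $\mathcal X=[0,1]^p$, and

$$1\le\ell<p,\qquad\beta\ge1,\qquad\gamma>1.$$

For $\alpha>0$, let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$, and set

$$\|F\|_\alpha=\max_{|k|\le\lfloor\alpha\rfloor}\sup_u|\partial^kF(u)|+\max_{|k|=\lfloor\alpha\rfloor}\sup_{u\ne u'}\frac{|\partial^kF(u)-\partial^kF(u')|}{\|u-u'\|^{\alpha-\lfloor\alpha\rfloor}}.$$

Norms are taken on the domain of $F$, with a maximum over coordinates if $F$ is vector-valued. In particular, $\|\cdot\|_1$ is the bounded Lipschitz norm. The supremum norm on $\mathcal X$ is written $\|\cdot\|_{\mathcal X}$.

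Fix $L,R,M>0$. The class of links is $\mathcal G=\{g:\mathbb R^p\to\mathbb R,\ \|g\|_\beta\le L\}$. Let $\mathcal U_\ell$ be the set of all Borel maps $h:\mathcal X\to\mathbb R^p$ such that $\|h\|_{\mathcal X}<R$ and $h(\mathcal X)$ spans at most $\ell$ dimensions. Given $\mathcal H_\ell\subset\mathcal U_\ell$, a function has reduced dimension $d\le\ell$ if it belongs to

$$\mathcal F_\ell=\{g\circ h:\ g\in\mathcal G,\ h\in\mathcal H_\ell\}.$$

In (1.1), $H(\varepsilon,\cdot)$ is the supremum of the $\mathbb L^2(Q)$ entropies over finitely supported probability measures $Q$.

Let $\Sigma$ be the set of restrictions to $\mathcal X$ of functions $r:\mathbb R^p\to\mathbb R$ with $\|r\|_\gamma\le M$. Fix $m_0>0$ so small that $x\mapsto2m_0x_1$ belongs to $\frac12\Sigma$, and put

$$\Sigma^+=\{r\in\Sigma:\ \|\nabla r\|\ge m_0\text{ on }\mathcal X\}.$$

### 2.2 The loss of a reduction

We measure the quality of a reduction by

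$$\Delta(r,h)=\inf_{g\in\mathcal G}\int(r-g\circ h)^2\,d\mu.$$

The risk $R_\ell=\inf_{f\in\mathcal F_\ell}\mathbb E(Y-f(X))^2$ then exceeds the risk of $r$ by $\inf_{h\in\mathcal H_\ell}\Delta(r,h)$. For $\ell=d-1$, this excess is the parameter $\Delta$ of Paris (2014).

Our results involve two exponents:

$$\kappa=\gamma+\frac{\big(\gamma(\ell-1)-\beta(p-1)\big)_+}{\beta(p-\ell)},\qquad\lambda=\gamma+\frac{\big(\gamma(\ell-1)-\beta(p-1)\big)_+}{\beta(p-1)-(\ell-1)}.$$

Equivalently,

$$\kappa=\max\Big\{\gamma,\ \gamma-1+\Big(\frac\gamma\beta-1\Big)\frac{\ell-1}{p-\ell}\Big\},\qquad\lambda=\max\Big\{\gamma,\ \frac{(\gamma-1)\beta(p-1)}{\beta(p-1)-(\ell-1)}\Big\}.\tag{2.1}$$

If (1.2) fails, both equal $\gamma$. If it holds, then $\gamma<\lambda\le\kappa$, with $\lambda=\kappa$ if and only if $\beta=1$.

### 2.3 Construction of a reduction

Suppose that a pilot function $r_0$ is within $w^\gamma$ of $r$, and take $r_0(x)=x_1$ for illustration. The remainder $f=r-r_0$ has slope $O(w^{\gamma-1})$.

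We keep $x_1$ as the first coordinate of $h$. We round $(x_2,\dots,x_p)$ to the nearest of $T^{\ell-1}$ parallel slices of dimension $\ell-1$. These slices, shrunk by a factor $T$, are laid side by side in the other coordinates of $h$.

The link must reproduce $f$ on the shrunken slices, which is possible as long as $w^\gamma(T/w)^\beta$ is bounded. Rounding affects $f$ but not $r_0$, so it causes an error of order $w^{\gamma-1}T^{-(\ell-1)/(p-\ell)}$. Under (1.2), the largest admissible $T$ gives an error $w^\kappa$, which is much smaller than that of the pilot. Section 4.1 carries this out for an arbitrary $r_0$, whose level sets may be singular.

## 3 Results

Constants may depend on $p,\ell,\beta,\gamma,L,R,M,m_0$. The upper bounds require $L\ge L_0$, where $L_0$ depends only on the other parameters in this list and, in Theorem 3.4, on $s$. The lower bounds hold for every $L$.

### 3.1 Finite classes of reductions

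**Theorem 3.1.** *Suppose that $L\ge L_0$. For every $N\ge1$, there is a class $\mathcal H_\ell\subset\mathcal U_\ell$ with at most $e^N$ elements such that*

$$\sup_{r\in\Sigma}\ \inf_{f\in\mathcal F_\ell}\|r-f\|_{\mathcal X}\le CN^{-\kappa/p}.$$

This order cannot be improved, even in mean square.

**Theorem 3.2.** *Let $N\ge1$ and let $\mathcal H_\ell\subset\mathcal U_\ell$ have at most $e^N$ elements.*

*(i) There exists $r\in\Sigma^+$ such that $\Delta(r,h)\ge cN^{-2\kappa/p}$ for all $h\in\mathcal H_\ell$.*

*(ii) If the elements of $\mathcal H_\ell$ are continuous, there exists $r\in\Sigma$ such that $\|r-g\circ h\|_{\mathcal X}\ge cN^{-\gamma/p}$ for all $h\in\mathcal H_\ell$ and all functions $g$, regular or not.*

**Remarks** – (1) The smallest worst-case excess risk achievable with $e^N$ reductions is thus of exact order $N^{-2\kappa/p}$. Approximating $r$ itself by one of $e^N$ functions gives $N^{-2\gamma/p}$.

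(2) For $\ell\ge2$, the gain starts at $\gamma/\beta=(p-1)/(\ell-1)$, strictly later than the value $p/\ell$ suggested by comparing entropies. For $\ell=1$ there is no gain at any smoothness.

(3) By (ii), continuous reductions never gain in the supremum norm. The nonregular functions allowed in the model are therefore necessary for Theorem 3.1 under (1.2).

### 3.2 Performance of estimated reductions

Suppose that we observe $n$ independent copies of $(X,Y)$, where $Y-r(X)$ is $\mathcal N(0,\sigma^2)$ and independent of $X$, with $\sigma>0$ fixed. An estimated reduction is an element $\hat h$ of $\mathcal U_\ell$ such that $\hat h(x)$ is jointly measurable in $x$ and the sample.

**Theorem 3.3.** *Suppose that $L\ge L_0$. There are constants $c,C>0$, depending also on $\sigma$, such that for all $n\ge2$,*

$$c\,n^{-2\kappa/(2\gamma+p)}\le\inf_{\hat h}\ \sup_{r\in\Sigma}\ \mathbb E\,\Delta(r,\hat h)\le C\Big(\frac{\ln n}n\Big)^{2\kappa/(2\gamma+p)}.$$

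**Remarks** – Under (1.2), a reduction can be learned polynomially faster than the regression function, with no structural assumption on $r$. When $\kappa>\gamma+p/2$, the rate is faster than $1/n$. This does not contradict Stone's bound, because the link is not estimated. The quantity $\Delta(r,\hat h)$ is the excess risk that remains if only $\hat h(X)$ is recorded from now on and the link is fitted on unlimited further data.

**Example** – Let $p=3$, $\ell=2$, $\beta=1$ and $\gamma=4$, so that $\kappa=6$. The minimax risk for $r$ is of order $n^{-8/11}$. For a two-dimensional reduction it is $n^{-12/11}$, up to a logarithmic factor.

### 3.3 Exact reduced dimension

We now require $d\le\ell$ to hold exactly, with a single class satisfying (1.1).

**Theorem 3.4.** *Let $s>p/\lambda$ and $L\ge L_0$.*

*(i) There is a class $\mathcal H_\ell\subset\mathcal U_\ell$ satisfying (1.1) such that $\Sigma^+\subset\mathcal F_\ell$.*

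*(ii) If $\beta=1$, there is such a class with $\Sigma\subset\mathcal F_\ell$.*

*In both cases, the entropy bound holds even in the supremum norm.*

**Theorem 3.5.** *Suppose that $\mathcal H_\ell\subset\mathcal U_\ell$ satisfies (1.1) for some $s>0$, and that every $r\in\Sigma^+$ agrees $\mu$-almost everywhere with an element of $\mathcal F_\ell$. Then $s\ge p/\lambda$.*

**Remarks** – (1) The critical exponent is $p/\lambda$. Below it, the condition $d\le\ell$ excludes some smooth functions, however $\mathcal H$ is designed. Above it, the condition may hold on all of $\Sigma^+$, and on all of $\Sigma$ when $\beta=1$.

(2) Under (1.2) and for $\beta>1$, we have $\lambda<\kappa$. A class that works at all accuracies simultaneously then needs a strictly larger entropy exponent than classes designed for one accuracy at a time.

(3) Example 2 of Paris (2014) gives the exponent $\ell/\gamma$ for $\gamma$-Hölder reductions. Since these are functions of $p$ variables, it should read $p/\gamma$, which is consistent with Theorem 3.5.

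(4) Under (1.2), we do not settle the endpoint $s=p/\lambda$, the exact logarithmic factor in Theorem 3.3, or the critical exponent for the whole of $\Sigma$ when $\beta>1$. The last lies in $[p/\lambda,p/\gamma]$.

## 4 Proofs

We use the facts (H1)–(H6) and Theorem A.1 of the Appendix, and write

$$[F]=\max_i\|\partial_iF\|_{\gamma-1}.$$

The double of a cube $B$ is the concentric cube of twice the side. We denote by $\omega_B$ a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ on $B$ and supported inside the double of $B$.

For the upper bounds we may take $M=1$. It suffices to construct reductions with values in a fixed bounded subset of $\mathbb R^\ell$, and links on $\mathbb R^\ell$ of bounded norm. Rescaling and the inclusion $\mathbb R^\ell\subset\mathbb R^p$ then give elements of $\mathcal U_\ell$ and $\mathcal G$ when $L\ge L_0$. Under (1.2) we have $\ell\ge2$, and we set

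$$\theta=\frac{p-1}{\ell-1},\qquad\text{so that}\qquad1<\theta<\frac\gamma\beta\quad\text{and}\quad\theta\ell>p.$$

### 4.1 Proof of Theorem 3.1

The first lemma covers the cube by regions where a function is very flat and regions where it can serve as a coordinate.

**Lemma 4.1.** *Let $b\ge2$ be an integer and let $F:\mathcal X\to\mathbb R$ satisfy $F(0)=0$ and $[F]\le1$. Then $\mathcal X$ is covered by the images of:*

*(i) at most $C_1b^p$ maps $\psi:\mathcal X\to\mathcal X$ with $[\psi]\le C_1/b$ and $[F\circ\psi]\le C_1b^{-\gamma}$;*

*(ii) at most $C_b$ maps $\chi:\mathcal X\to\mathbb R^p$ with $[\chi]\le C_b$, for each of which $F(\chi(y))=\alpha_0+\alpha_1y_1$ whenever $\chi(y)\in\mathcal X$, with $|\alpha_0|,|\alpha_1|\le C_b$.*

*Here $C_1\ge1$ depends only on $p$ and $\gamma$, and $C_b$ depends also on $b$.*

**Proof** – Split $\mathcal X$ into $b^p$ cubes, parametrized by maps $A(y)=x^0+y/b$. By (H5), $b^\gamma F\circ A=P+E$, where $P$ is a polynomial of degree at most $\lfloor\gamma\rfloor$ and $\|E\|_\gamma\le C$. If $\|\nabla F(A(y))\|\le b^{1-\gamma}$, then $\|\nabla P(y)\|\le C'$. Apply Theorem A.1 to

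$$\{(y,\nabla P(y)):\ y\in\mathcal X,\ \|\nabla P(y)\|\le C'\}.$$

This set is covered by the images of boundedly many maps $(\varphi,\nabla P\circ\varphi)$ defined on $\mathcal X$, with bounded $\gamma$-Hölder norms. Since $\nabla(P\circ\varphi)=(D\varphi)^\top(\nabla P\circ\varphi)$, we have $[P\circ\varphi]\le C$. Also $[E\circ\varphi]\le C$. Hence the maps $\psi=A\circ\varphi$ satisfy (i) and cover $\{\|\nabla F\|\le b^{1-\gamma}\}$.

Now extend $F$ to $\mathbb R^p$ by (H2). At any remaining point $x^0$, we have $|\partial_iF(x^0)|\ge b^{1-\gamma}/\sqrt p$ for some $i$. By the inverse function theorem, $x\mapsto(F(x),(x_j)_{j\ne i})$ has a local inverse on a cube centred at the image of $x^0$. The side of this cube and the $\gamma$-Hölder norm of the inverse are controlled in terms of $b,p,\gamma$. The image of the inverse contains a ball around $x^0$ whose radius is controlled in the same way. Boundedly many such balls cover the remaining points. Parametrizing the corresponding cubes by $\mathcal X$ gives the maps $\chi$. □

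**Lemma 4.2.** *Assume (1.2). For every $T\ge1$, there is a smooth map $\Psi:[0,1]^{\ell-1}\to[0,1]^{p-1}$ with $\|\Psi(\cdot/T)\|_\beta\le C$ whose image comes within $CT^{-1/(\theta-1)}$ of every point of $[0,1]^{p-1}$.*

**Proof** – Fix smooth maps $\omega_0$ and $\omega_1$, compactly supported in $(0,1)^{\ell-1}$, with values in $[0,1]$ and $[0,1]^{\ell-1}$ respectively, such that $\omega_1$ maps $\{\omega_0=1\}$ onto $[0,1]^{\ell-1}$. Let $m=\lceil T\rceil$. Choose points $z_j$, $j\in\{0,\dots,m-1\}^{\ell-1}$, forming a $Cm^{-(\ell-1)/(p-\ell)}$-net of $[0,1]^{p-\ell}$. Since $(\ell-1)/(p-\ell)=1/(\theta-1)$, the map

$$\Psi(u)=\sum_j\big(\omega_1(mu-j),\ \omega_0(mu-j)z_j\big)$$

has the required properties. □

**Lemma 4.3.** *For every $r_0\in\Sigma$ and $w\in(0,1]$, there is a reduction $h$ with the following property. If $r\in\Sigma$ and $\|r-r_0\|_{\mathcal X}\le w^\gamma$, then $\|r-g\circ h\|_{\mathcal X}\le Cw^\kappa$ for some $g$ with $\|g\|_\beta\le C$.*

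**Proof** – If (1.2) fails, take $h=(r_0,0,\dots,0)$ and a link equal to the first coordinate on $[-1,1]^\ell$. Assume now that (1.2) holds.

*Step 1: a tree of charts.* By the chain rule, $[\phi\circ\psi]\le C[\phi][\psi]$ when $[\psi]\le1$. Hence, for $b\ge C_1$, the maps of Lemma 4.1(i) satisfy $[\phi\circ\psi]\le C_2[\phi]/b$, where $C_2\ge C_1$ does not depend on $b$. The integer $b>2C_2$ will be fixed in Step 3. Put $v_k=(C_2/b)^k$, and let $K$ be the largest $k$ with $v_k\ge w$.

We define charts $\phi:\mathcal X\to\mathcal X$ of generations $k=0,\dots,K$ such that

$$[\phi]\le v_k,\qquad[r_0\circ\phi]\le v_k^\gamma.\tag{4.1}$$

The only chart of generation $0$ is the identity. Given $\phi$ of generation $k<K$, apply Lemma 4.1 to $F=v_k^{-\gamma}\big(r_0\circ\phi-r_0(\phi(0))\big)$. The maps $\phi\circ\psi$ are the children of $\phi$, and they satisfy (4.1) at generation $k+1$. The pairs $(\phi,\chi)$ are called the leaves of $\phi$. A chart of generation $K$ has the single leaf $(\phi,\mathrm{id})$, for which we put $\alpha_0=\alpha_1=0$.

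By construction, every $x\in\mathcal X$ can be written $x=\phi(\chi(y))$ for some leaf, with $y$ and $\chi(y)$ in $\mathcal X$.

*Step 2: the function $r$ on a leaf.* Consider a leaf of generation $k$ and write $v=v_k$. We claim that, whenever $\chi(y)\in\mathcal X$,

$$r(\phi(\chi(y)))=r_0(\phi(0))+v^\gamma(\alpha_0+\alpha_1y_1)+E(y),\tag{4.2}$$

where $E$ is defined on all of $\mathcal X$ and

$$\|E\|_\alpha\le Cw^\gamma(v/w)^\alpha,\qquad\alpha\in\{1,\beta\}.\tag{4.3}$$

Let $f=r-r_0$. By (H4), $\|f(w\,\cdot)\|_\gamma\le Cw^\gamma$. The map $u\mapsto w^{-1}\phi(wu/v)$, defined on $(v/w)\mathcal X$, has $[\,\cdot\,]\le1$. Therefore $u\mapsto f(\phi(wu/v))$ has an extension $\bar f$ to $\mathbb R^p$ with $\|\bar f\|_\gamma\le Cw^\gamma$.

If $k<K$, take $E(y)=\bar f(v\chi(y)/w)$. If $k=K$, add to this the function $r_0\circ\phi-r_0(\phi(0))$, whose $\gamma$-Hölder norm is at most $Cv_K^\gamma\le C'w^\gamma$. This proves the claim.

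*Step 3: the reduction.* Assign $[0,1]^\ell$ to the root. Suppose that a chart $\phi$ of generation $k$ has received a cube $B_\phi$ of side $v_k^\theta$. Give each of its children a cube of side $v_{k+1}^\theta$, and each of its leaves a cube of side $cv_k^\theta$, in such a way that all the doubles are disjoint and contained in $B_\phi$.

One half of $B_\phi$ has room for $c'(b/C_2)^{\theta\ell}$ children, with $c'$ independent of $b$. As $\theta\ell>p$, this exceeds $C_1b^p$ for a large $b$, which we now fix. The leaves fit in the other half if $c$ is small.

For a leaf with $v=v_k$, let $\Psi$ be given by Lemma 4.2 with

$$T=v^{\theta-1}w^{1-\gamma/\beta}\ge w^{\theta-\gamma/\beta}\ge1.$$

Use normalized coordinates $(z_1,z')\in[0,1]\times[0,1]^{\ell-1}$ on the cube of the leaf. If $x=\phi(\chi(y))$ with $y=(y_1,y')$, let $h(x)$ be a point of this cube such that

$$z_1=y_1,\qquad\|\Psi(z')-y'\|\le CT^{-1/(\theta-1)}.\tag{4.4}$$

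The admissible pairs $(x,h(x))$, over all leaves, form a compact set. Taking the lexicographically smallest value therefore defines a Borel map $h$, which depends only on $r_0$ and $w$.

*Step 4: the link.* Write $\phi^-$ for the parent of $\phi$, and set

$$g_0=r_0(0)+\sum_{k=1}^K\ \sum_{\phi\text{ of generation }k}\big(r_0(\phi(0))-r_0(\phi^-(0))\big)\,\omega_{B_\phi}.$$

By (4.1) and (H3), $\|g_0\|_\beta\le C\sum_{k\ge0}v_k^{\gamma-\theta\beta}\le C'$. On the cube of any leaf of $\phi$, the sum telescopes and $g_0=r_0(\phi(0))$.

For each leaf, put $G(z)=v^\gamma(\alpha_0+\alpha_1z_1)+E(z_1,\Psi(z'))$. By (4.3) and (H1),

$$\|G\|_\beta\le Cv^\gamma+Cw^\gamma(Tv/w)^\beta\le C'v^{\theta\beta}.$$

Extend $G$ with support inside the double of $[0,1]^\ell$, and transport it to the cube of the leaf. Since that cube has side $cv^\theta$, the transported function has bounded $\beta$-Hölder norm. These functions have disjoint supports, so adding them all to $g_0$ gives a link $g$ with $\|g\|_\beta\le C$. By (4.2)–(4.4) and (2.1),

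$$|r(x)-g(h(x))|\le Cw^{\gamma-1}v\,T^{-1/(\theta-1)}=Cw^{\gamma-1+(\gamma/\beta-1)/(\theta-1)}=Cw^\kappa.\qquad\square$$

**Proof of Theorem 3.1** – We may assume that $N$ is large. By (H6), $\Sigma$ has a $w^\gamma$-net with at most $e^N$ elements, where $w=CN^{-1/p}\le1$. Apply Lemma 4.3 to each element of the net. □

### 4.2 Proof of Theorem 3.2

We use a random perturbation. Let $a\in(0,1/2)$ and let $1/w$ be an integer. Partition $\mathcal X$ into cubic cells $Q$ of side $w$ and centre $x_Q$. The core of a cube is the concentric cube of relative volume $1-a$.

Fix smooth functions $\pi_0,\dots,\pi_{p+1}$ supported in $(-1/2,1/2)^p$ such that, on the core of this cube,

$$\pi_0=0,\qquad\pi_j(y)=y_j\quad(1\le j\le p),\qquad\pi_{p+1}=1.$$

Let the labels $\xi=(\xi_Q)$ be independent and uniform on $\{0,\dots,p+1\}$, and set

$$f_\xi(x)=\rho\sum_Q\pi_{\xi_Q}\Big(\frac{x-x_Q}w\Big),\qquad\rho=c_0w^\gamma,\qquad\eta=\rho/w.\tag{4.5}$$

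Given $a$, we choose $c_0\le1$, independent of $w$, so that $\|f_\xi\|_\gamma\le\min(m_0,M/2)$. Below, $W$ is a random variable whose mutual information with $\xi$ satisfies

$$I(\xi;W)\le aw^{-p}.\tag{4.6}$$

The next lemma is a form of Shearer's inequality (Chung et al., 1986).

**Lemma 4.4.** *Assume (4.6). Suppose that, given $W$, the vector $(X_1,\dots,X_m)$ is independent of $\xi$ and each $X_i$ has law $\mu$. Let $S$ be the set of cells containing these points. Let $V$ be the total variation distance between the uniform law and the conditional law of $(\xi_Q)_{Q\in S}$ given $W$ and the points. Then $\mathbb EV^2\le ma/2$.*

**Proof** – Fix $W$ and order the cells. With Shannon entropies computed under the conditional law, put

$$\iota_Q=\ln(p+2)-\mathrm{Ent}(\xi_Q\,|\,\xi_{Q'},\,Q'<Q)\ge0.$$

By the chain rule, $\mathbb E\sum_Q\iota_Q=I(\xi;W)$. Since conditioning reduces entropy, the Kullback divergence of $(\xi_Q)_{Q\in S}$ from the uniform law is at most $\sum_{Q\in S}\iota_Q$. As $\mathbb P(Q\in S|W)\le mw^p$, its expectation is at most $ma$. Pinsker's inequality concludes. □

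If a good reduction carries little information about $\xi$, then $x$ can be approximately recovered from it by a smooth map on each cell.

**Lemma 4.5.** *Assume (4.6). Let $r=\bar r+f_\xi$, where $\bar r$ is determined by $W$. Let $h:\mathcal X\to\mathbb R^p$ be determined by $W$, and $g\in\mathcal G$ by $(\xi,W)$. Suppose that $\mathbb E\int(g\circ h-r)^2d\mu\le\varepsilon^2$. Then there are maps $\Phi_Q:\mathbb R^p\to\mathbb R^p$, determined by $W$, with $\|\Phi_Q\|_\beta\le C/\eta$ and such that, for all $t>0$,*

$$\mathbb P\big(\|\Phi_{Q(X)}(h(X))-X\|>t\big)\le C_p\Big(a+\frac{\varepsilon^2}{\eta^2t^2}\Big).$$

*Here $X\sim\mu$ is independent of $(\xi,W)$, $Q(X)$ is its cell, and $C_p$ depends only on $p$.*

**Proof** – Call $Q$ balanced if $\mathbb P(\xi_Q=j|W)\ge1/(2p+4)$ for every $j$. By Lemma 4.4 with $m=1$, the cell $Q(X)$ is unbalanced with probability at most $2(p+2)^2a$. Put $\Phi_Q=0$ for unbalanced cells.

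For a balanced cell, the function $g_{Q,j}=\mathbb E(g\,|\,W,\xi_Q=j)$ belongs to $\mathcal G$ by convexity. Set

$$\Phi_Q=x_Q+\eta^{-1}(g_{Q,j}-g_{Q,0})_{1\le j\le p}.$$

Let $e=g\circ h-r$. For $x$ in the core of $Q$, the $j$th coordinate of $\Phi_Q(h(x))-x$ equals

$$\eta^{-1}\big\{\mathbb E(e(x)|W,\xi_Q=j)-\mathbb E(e(x)|W,\xi_Q=0)\big\}.$$

By Jensen's inequality, its square is at most $8(p+2)\eta^{-2}\mathbb E(e(x)^2|W)$. Apply Markov's inequality, and add the probability $a$ that $X$ lies outside the cores. □

Given $h\in\mathcal U_\ell$, call $K\subset\mathcal X$ a $(\delta,\tau)$-*block* if $h(K)$ has diameter at most $\delta$ and $K$ has diameter at most $\tau$.

**Lemma 4.6.** *Let $K$ be a $(\delta,\tau)$-block.*

*(i) Suppose that $\|\Phi(h(x))-x\|\le t$ on $K$, where $0<t\le\tau$ and $\|\Phi\|_\beta\le C_0\tau\delta^{-\beta}$. Then $K$ is a union of at most $C(\tau/t)^\ell$ blocks of type $(\delta t/\tau,t)$, where $C$ depends only on $C_0,p,\beta$.*

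*(ii) Suppose that $\partial_1r\ge m_0$ on $\mathcal X$, and that $|r-g\circ h|\le u$ on $K$ for some $g\in\mathcal G$. Then $K$ has outer measure at most $C\tau^{p-1}(\delta+u)$.*

**Proof** – (i) Fix $x^0\in K$. Since $h(K)$ lies in an $\ell$-dimensional subspace, it is contained in the image of a similarity $A:[0,1]^\ell\to\mathbb R^p$ of ratio $2\delta$. By (H5),

$$\tau^{-1}(\Phi\circ A-x^0)=P+E,$$

where $P$ is a polynomial map of degree at most $\lfloor\beta\rfloor$ and $\|E\|_1\le C$. On $A^{-1}(h(K))$ the left side has norm at most $2$, so that $\|P\|\le C'$ there.

Apply Theorem A.1 to $\{(z,P(z)):z\in[0,1]^\ell,\ \|P(z)\|\le C'\}$, and subdivide each parameter cube. This covers $A^{-1}(h(K))$ by $C(\tau/t)^\ell$ sets on each of which $z$, $P(z)$ and $E(z)$ vary by at most $t/(2\tau)$. The corresponding subsets of $K$ are $(\delta t/\tau,3t)$-blocks. Each splits into boundedly many parts of diameter at most $t$.

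(ii) Since $g$ is Lipschitz, $r(K)$ lies in an interval of length $C(\delta+u)$. On each line in the first direction, the preimage of this interval has length at most $C(\delta+u)/m_0$. Integrate over a cube of side $\tau$ containing the projection of $K$ on the other coordinates. □

**Lemma 4.7.** *There is $a>0$, depending only on $p$ and $\beta$, with the following property. Let $r=2m_0x_1+f_\xi$, assume (4.6), and let $h\in\mathcal U_\ell$ be determined by $W$. Then $r\in\Sigma^+$ and $\mathbb E\Delta(r,h)\ge cw^{2\kappa}$.*

**Proof** – The choice of $c_0$ gives $r\in\Sigma$ and $\partial_1r\ge m_0$. Let $\varepsilon>0$ satisfy $\varepsilon^2>\mathbb E\Delta(r,h)$. Using a countable subset of $\mathcal G$ that is dense for uniform convergence on compact sets, choose $g$ measurably so that $e=g\circ h-r$ satisfies $\mathbb E\int e^2d\mu\le\varepsilon^2$.

We must show that $\varepsilon\ge cw^\kappa$. Since $\kappa\ge\gamma$, we may assume that $\varepsilon/\rho$ is below any prescribed constant.

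*Step 1: the value of $h$ nearly determines the cell.* Let $m-1$ be the dimension of the space of polynomials of degree at most $\lfloor\beta\rfloor$ on $\mathbb R^p$. Partition $\mathbb R^p$ into a grid of cubes $B$ of diameter $\delta=c_1\rho^{1/\beta}$. We take $c_1\le1$ so small that, on each $B$, every link is within $\rho/(4m)$ of such a polynomial. The range of $h$ meets at most $C\delta^{-\ell}$ of these cubes.

Given $W$, and independently of $\xi$, draw $B$ with probability $\mu(h^{-1}(B))$. Then draw $X_1,\dots,X_m$ independently and uniformly in $h^{-1}(B)$. Each $X_i$ has law $\mu$ given $W$. Let $D$ be the event that the points lie in distinct cells.

There are weights $\alpha_i$, depending only on the points $h(X_i)$, such that $\sum|\alpha_i|=1$ and $\sum\alpha_iP(h(X_i))=0$ for all the polynomials above. Hence

$$\Big|\sum_i\alpha_ir(X_i)\Big|\le\frac\rho{4m}+\max_i|e(X_i)|.\tag{4.7}$$

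Suppose that the points lie in the cores of distinct cells, and choose $i$ with $|\alpha_i|\ge1/m$. Changing the label of the cell of $X_i$ from $0$ to $p+1$ changes the sum in (4.7) by at least $\rho/m$. Under uniform labels, its absolute value is therefore at least $\rho/(2m)$ with probability at least $1/(p+2)$.

Given $W$ and the points, it follows that $\max_i|e(X_i)|\ge\rho/(4m)$ with probability at least $1/(p+2)-V$. Lemma 4.4 and Markov's inequality now give

$$\mathbb P(D)\le ma+(p+2)\Big(\sqrt{ma/2}+16m^3\varepsilon^2/\rho^2\Big)\le4^{-m-1},$$

provided that $a$ and $\varepsilon/\rho$ are small.

If $\mu(h^{-1}(B))>0$, call a cell heavy for $B$ when it carries at least a fraction $1/(4m)$ of this measure. Each $B$ has at most $4m$ heavy cells. If the other cells carry at least half of the measure, drawing the points successively shows that $\mathbb P(D|W,B)\ge4^{-m}$. This case thus has probability at most $1/4$. Consequently, with probability at least $3/8$, the cell of $X\sim\mu$ is heavy for the cube containing $h(X)$.

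*Step 2: a volume bound.* Let $t=C_3\varepsilon/\eta$, and let $\Phi_Q$ be given by Lemma 4.5. Let $\Gamma$ be the set of $x$ whose cell $Q$ is heavy for the cube containing $h(x)$ and which satisfy

$$\|\Phi_Q(h(x))-x\|\le t,\qquad|e(x)|\le\eta t.$$

If $a$ is small and $C_3$ is large, then $\mathbb E\mu(\Gamma)\ge1/4$. Fix an outcome with $\mu(\Gamma)\ge1/4$. Since $\varepsilon/\rho$ is small, we have $t\le w$.

The set $\Gamma$ is a union of $C\delta^{-\ell}$ blocks of type $(\delta,\sqrt p\,w)$, each contained in one cell. Moreover, $\|\Phi_Q\|_\beta\le Cw/\rho\le C'w\delta^{-\beta}$. Applying both parts of Lemma 4.6, and using $\eta=\rho/w\le C\delta/w$, we obtain

$$\frac14\le C\delta^{-\ell}\Big(\frac wt\Big)^\ell t^{p-1}\Big(\frac{\delta t}w+\eta t\Big)\le C'\Big(\frac w\delta\Big)^{\ell-1}t^{p-\ell}.$$

Thus $\varepsilon\ge c\,w^{\gamma-1}(\delta/w)^{(\ell-1)/(p-\ell)}\ge c'w^\kappa$, by (2.1). □

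**Proof of Theorem 3.2** – (i) Take $1/w=\lceil(N/a)^{1/p}\rceil$ and $r$ as in Lemma 4.7. Let $W$ be an element of $\mathcal H_\ell$ minimizing $\Delta(r,\cdot)$. Then $I(\xi;W)\le N\le aw^{-p}$, and the lemma gives the result for some value of $\xi$.

(ii) We use the Borsuk–Ulam theorem, as in the theory of continuous widths (DeVore et al., 1989). Take $a=1/4$, and let $1/w$ be the least integer with $w^{-p}>(p+2)N$. For each $h\in\mathcal H_\ell$ and each cell $Q$, since $\ell<p$, there is a vector $u$ of norm $w/4$ with $h(x_Q+u)=h(x_Q-u)$. Both points lie in the core of $Q$.

Choose $j=j(h,Q)$ with $|u_j|\ge w/(4\sqrt p)$. If $\xi_Q=j$, then $f_\xi$ differs by at least $\rho/(2\sqrt p)$ at the two points, so $\|f_\xi-g\circ h\|_{\mathcal X}\ge\rho/(4\sqrt p)$ for every $g$. The probability that some $h$ has $\xi_Q\ne j(h,Q)$ for all $Q$ is at most $e^N\exp(-w^{-p}/(p+2))<1$. Some $r=f_\xi$ therefore has the required property. □

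### 4.3 Proof of Theorem 3.3

For the lower bound, let $r$ be as in Lemma 4.7 and let $W$ be the sample. Comparing with the law of the sample under the regression function $2m_0x_1$ gives

$$I(\xi;W)\le\frac n{2\sigma^2}\,\mathbb E\int f_\xi^2\,d\mu\le Cnw^{2\gamma}.$$

Hence (4.6) holds for $1/w=\lceil C'n^{1/(2\gamma+p)}\rceil$ with $C'$ large, and Lemma 4.7 applies.

For the upper bound, we may assume that $n$ is large. Take $1/w=\lceil(n/\ln n)^{1/(2\gamma+p)}\rceil$. On each cell of side $w$, choose an $\mathbb L^2(\mu)$-orthonormal basis $(e_{Q,k})$ of the polynomials of degree at most $\lfloor\gamma\rfloor$, extended by zero. Then $|e_{Q,k}|\le Cw^{-p/2}$. Define

$$\tilde r=\sum_{Q,k}\Big(\frac1n\sum_{i=1}^nY_ie_{Q,k}(X_i)\Big)e_{Q,k}.$$

By (H5), $\|\mathbb E\tilde r-r\|_{\mathcal X}\le Cw^\gamma$. For integers $j\ge2$, we have $\mathbb E|Ye_{Q,k}(X)|^j\le j!\,C^jw^{-p(j-2)/2}$. Fix $A\ge2\kappa/(2\gamma+p)$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-A}$ all the coefficients are within $C\sqrt{\ln n/n}$ of their means. On this event, $\|\tilde r-r\|_{\mathcal X}\le Cw^\gamma$.

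Let $r_0$ be the element of a finite $w^\gamma$-net of $\Sigma$ closest to $\tilde r$. On the same event, $\|r-r_0\|_{\mathcal X}\le(C'w)^\gamma$. Let $\hat h$ be the reduction given by Lemma 4.3 for $r_0$ and $C'w$. Then $\Delta(r,\hat h)\le Cw^{2\kappa}$ on this event, and $\Delta(r,\hat h)\le M^2$ always. Taking expectations completes the proof. □

### 4.4 Proof of Theorem 3.4

If (1.2) fails, the reductions $h=(r,0,\dots,0)$, $r\in\Sigma$, suffice by (H6). Assume (1.2). Choose $q\in(\gamma,\lambda)$ with $p/q\le s$, and put $\nu=q-\gamma+1>1$. By (2.1), the inequality $q<\lambda$ is equivalent to

$$\nu\theta\beta<q.\tag{4.8}$$

In both parts, the reduction is determined to accuracy $Cw^q$ by approximations of $r$ of accuracy $w^\gamma$.

**Proof of (i)** – *Step 1: localization.* Let $\mathcal C$ be the class of functions $f$ on $\mathbb R^p$ that are supported in a large fixed cube and satisfy $\|f\|_\gamma\le C$ and $|\partial_1f|\le1/2$. We first show that it suffices to represent the functions $F(y)=y_1+f(y)$, $f\in\mathcal C$, on $\mathcal X$.

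Split $\mathcal X$ into cubes $x^0+\tau\mathcal X$ of small fixed side. On each of them, after permuting the coordinates, $|\partial_1r(x^0)|\ge m_0/\sqrt p$. Put

$$F(y)=\frac{r(x^0+\tau y)-r(x^0)}{\tau\,\partial_1r(x^0)}.$$

Given a large $A$, for $\tau$ small we have $|\partial_1F-1|\le1/A$ and $|F-y_1|\le C$ on $[-A,A]\times[-2,2]^{p-1}$, with $C$ independent of $A$. Multiply $F-y_1$ by a cutoff supported in this box, equal to $1$ on $\mathcal X$, and with first partial derivative $O(1/A)$. For $A$ large, the product belongs to $\mathcal C$.

A representation of $F$ gives one of $r$ on the small cube, by an affine change of the link. Translate the ranges of the resulting reductions far apart, and join the links by cutoffs. The numbers of small cubes and of permutations are bounded, so the entropy exponent is unchanged.

*Step 2: successive corrections.* By (4.8), we can choose $\vartheta>\theta$ with $\nu\vartheta\beta<q$. Consider the nested partitions of $[0,1]^{p-1}$ into cubes $Q$ of side $b^{-i}$, $i\ge0$, with centres $y_Q$. Since $\vartheta(\ell-1)>p-1$, for a large fixed integer $b$ we can assign to them cubes $B_Q\subset\mathbb R^{\ell-1}$ of side $b^{-i\vartheta}$, such that the doubles assigned to the children of $Q$ are disjoint and lie in $B_Q$. Let $z(y')$ be the common point of the $B_Q$ with $Q\ni y'$. This is a Cantor coding of the kind used by Schmidt-Hieber (2021).

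Put $w_j=b^{-j}$. Let $f_j$ be an element within $w_j^\gamma$ of $f$ in a net of $\mathcal C$ given by (H6), and let $F_j=y_1+f_j$. The map $y\mapsto(F_{j-1}(y),y')$ is a diffeomorphism of $\mathbb R^p$ whose inverse has $[\,\cdot\,]\le C$. Define $e_j$ by

$$F_j(y)=F_{j-1}(y)+e_j(F_{j-1}(y),y').\tag{4.9}$$

By (H4) and (H1), $\sup|e_j|\le Cw_j^\gamma$ and $\|e_j\|_\alpha\le Cw_j^{\gamma-\alpha}$ for $\alpha\in\{1,\beta\}$.

For $Q$ of generation $j$, set $D_Q=e_j(\cdot,y_Q)$. For $Q$ of generation $i\in(j,\lceil\nu j\rceil]$ with parent $Q^-$, set $D_Q=e_j(\cdot,y_Q)-e_j(\cdot,y_{Q^-})$. At each of these generations $i$,

$$\sup|D_Q|\le Cw_j^{\gamma-1}b^{-i},\qquad\|D_Q\|_\beta\le Cw_j^{\gamma-\beta}.$$

Let $E_j(u,z)=\sum_QD_Q(u)\,\omega_{B_Q}(z)$, where the sum runs over all these generations. At $z=z(y')$ the sum telescopes, so that

$$|E_j(u,z(y'))-e_j(u,y')|\le Cw_j^{\gamma-1+\nu}=Cw_j^q.\tag{4.10}$$

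The product inequality in (H1), together with (H3), gives

$$\|E_j\|_\beta\le C\sum_{i=j}^{\lceil\nu j\rceil}\Big(w_j^{\gamma-1}b^{i(\vartheta\beta-1)}+w_j^{\gamma-\beta}\Big)\le C'\Big(w_j^{q-\nu\vartheta\beta}+jw_j^{\gamma-\beta}\Big).$$

The right side is summable in $j$.

*Step 3: passage to the limit.* Fix a large $j_0$, and define

$$g_{j_0}(u,z)=u,\qquad g_j(u,z)=g_{j-1}(u,z)+E_j(g_{j-1}(u,z),z)\quad(j>j_0).$$

As long as $\|g_{j-1}-u\|_\beta\le1/2$, (H1) gives $\|g_j-g_{j-1}\|_\beta\le C\|E_j\|_\beta$. If $j_0$ is large enough, induction shows that $\|g_j-u\|_\beta\le1/2$ for all $j$. The $g_j$ then converge uniformly to a function $g$ satisfying the same bound.

Each $g_j(\cdot,z)$ is a bijection of $\mathbb R$ with slope at least $1/2$. Define $u_j(y)$ by $g_j(u_j(y),z(y'))=F_j(y)$. Then

$$g_j(u_{j-1}(y),z(y'))=F_{j-1}(y)+E_j(F_{j-1}(y),z(y')).$$

By (4.9) and (4.10), this is within $Cw_j^q$ of $F_j(y)$. Hence $|u_j-u_{j-1}|\le2Cw_j^q$, and $u_j$ converges uniformly to a bounded Borel function $u_\infty$. With $h(y)=(u_\infty(y),z(y'))$, we have $F=g\circ h$ on $\mathcal X$. A cutoff outside the range of $h$ makes $\|g\|_\beta$ bounded.

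Finally, $u_j$ depends only on $(f_{j_0},\dots,f_j)$, which takes at most $\exp(Cw_j^{-p})$ values, and $\|u_\infty-u_j\|_{\mathcal X}\le Cw_j^q$. The reductions therefore have entropy $O(\varepsilon^{-p/q})$ in the supremum norm. □

**Proof of (ii)** – Here $\beta=1$. Put $\vartheta=q/\nu$, so that $\theta<\vartheta<\gamma$. For a large integer $b$, set

$$t_j=b^{-j},\qquad w_j=t_j^{1/\nu},\qquad\varepsilon_j=t_j^\vartheta=w_j^q=w_j^{\gamma-1}t_j.$$

Let $r_0=0$. For $j\ge1$, let $r_j$ be an element within $w_j^\gamma$ of $r$ in a net of $\Sigma$ given by (H6). By (H4), $\|r-r_j\|_1\le Cw_j^{\gamma-1}$ on $\mathcal X$.

Let $\mathcal P_0=\{\mathcal X\}$. For $j\ge1$, let $\mathcal P_j$ be the common refinement of $\mathcal P_{j-1}$, the grid of side $t_j$, and the sets $\{i\varepsilon_j\le r_j<(i+1)\varepsilon_j\}$, $i\in\mathbb Z$. On each $K\in\mathcal P_j$, both $r$ and $r_{j+1}$ oscillate by at most $C\varepsilon_j$, with $C$ independent of $b$.

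We bound the number of children of $K$. Let $x^0+t_j\mathcal X$ be the grid cube containing $K$, and fix $x^1\in K$. By (H5),

$$\varepsilon_j^{-1}\big(r_{j+1}(x^0+t_jy)-r_{j+1}(x^1)\big)=P(y)+E(y),\qquad\|E\|_1\le Ct_j^{\gamma-\vartheta}\le C,$$

with $P$ a polynomial of bounded degree. At the points $y$ corresponding to $K$, we have $|P(y)|\le C'$.

Apply Theorem A.1 to the graph of $P$ over $\{y\in\mathcal X:|P(y)|\le C'\}$, and subdivide the parameter cubes. This covers $K$ by $Cb^p$ sets of diameter at most $t_{j+1}$, on each of which $r_{j+1}$ oscillates by at most $\varepsilon_j/b=b^{\vartheta-1}\varepsilon_{j+1}$. Hence $K$ has at most $Cb^{p-1+\vartheta}$ children, with $C$ independent of $b$.

Since $p-1+\vartheta<\vartheta\ell$, for a large fixed $b$ we can assign to each $K\in\mathcal P_j$ a cube $B_K\subset\mathbb R^\ell$ of side $\varepsilon_j$, such that the doubles assigned to its children are disjoint and lie in $B_K$. We do so by a fixed rule, so that the cubes of level $j$ depend only on $r_1,\dots,r_j$. Let $h(x)$ be the common point of the $B_K$ with $K\ni x$.

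If $x$ and $x'$ are first separated by $\mathcal P_{j+1}$, then

$$|r(x)-r(x')|\le C\varepsilon_j\le2Cb^\vartheta\|h(x)-h(x')\|.$$

Thus $r=g\circ h$ for a bounded Lipschitz function $g$ on $h(\mathcal X)$, which extends to $\mathbb R^\ell$ with the same bounds. The sequence $(r_1,\dots,r_j)$ takes at most $\exp(Cw_j^{-p})$ values and determines $h$ to within $\sqrt\ell\,w_j^q$. The entropy is again $O(\varepsilon^{-p/q})$. □

### 4.5 Proof of Theorem 3.5

We apply Lemmas 4.5 and 4.6 at many scales to the same reduction.

First, (1.1) also holds for the entropy in $\mathbb L^2(\mu)$, with another constant. Indeed, by the law of large numbers, a finite family whose distances exceed $2\varepsilon$ in $\mathbb L^2(\mu)$ has the same property for some empirical measure.

Suppose that $s<p/\lambda$. Choose $\lambda<q<q'<p/s$, and put

$$\nu=q-\gamma+1>1,\qquad\zeta=\max(\nu,q/\beta),\qquad i_0=\lceil1/(\nu-1)\rceil.$$

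By (2.1), $q>\lambda$ implies $q(\ell-1)<\beta\nu(p-1)$. Since $\ell<p$, it follows that $\zeta(\ell-1)<\nu(p-1)$. We can therefore fix an integer $J>i_0$ such that

$$i_0\nu p+(J+1)\zeta(\ell-1)-J\nu(p-1)<0.\tag{4.11}$$

Let the integer $b$ tend to infinity. Constants below may depend on $J$, but not on $b$. Set

$$w_i=b^{-i},\qquad t_i=w_i^\nu,\qquad\delta_i=w_{i+1}^\zeta.$$

*Step 1: recovery of $x$ at every scale.* Choose $a$ with $JC_pa\le1/4$. For $i_0<i\le J$, let $f_{\xi^i}$ be independent perturbations of the form (4.5), at the scales $w_i$. Take $c_0$ so small that

$$r=2m_0x_1+\sum_{i_0<i\le J}f_{\xi^i}$$

always belongs to $\Sigma$ and satisfies $\partial_1r\ge m_0$. For each of the finitely many values of $r$, choose $g\in\mathcal G$ and $h\in\mathcal H_\ell$ with $r=g\circ h$ almost everywhere.

Let $h^i$ be an element nearest to $h$ in a minimal $w_i^{q'}$-net of $\mathcal H_\ell$ in $\mathbb L^2(\mu)$. Put $W_i=(h^i,(\xi^k)_{k\ne i})$. By independence of the labels, for $b$ large,

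$$I(\xi^i;W_i)=I\big(\xi^i;h^i\,\big|\,(\xi^k)_{k\ne i}\big)\le Cw_i^{-q's}\le aw_i^{-p}.$$

Since $g$ is Lipschitz, $\int(g\circ h^i-r)^2d\mu\le Cw_i^{2q'}$. Lemma 4.5, applied with $W_i$, $h^i$ and $t=t_i/2$, gives maps $\Phi^i_Q$ with $\|\Phi^i_Q\|_\beta\le Cw_i^{1-\gamma}$.

These maps are $Cw_i^{1-\gamma}$-Lipschitz, so Markov's inequality allows us to replace $h^i$ by $h$. Writing $Q_i(x)$ for the cell of side $w_i$ containing $x$, we get

$$\mathbb P\big(\|\Phi^i_{Q_i(X)}(h(X))-X\|>t_i\big)\le C_pa+Cw_i^{2(q'-q)}.$$

For $b$ large, there is therefore an outcome and a set $\Gamma$ with $\mu(\Gamma)\ge1/2$ on which $r=g\circ h$ and

$$\|\Phi^i_{Q_i(x)}(h(x))-x\|\le t_i\qquad\text{for all }i_0<i\le J.$$

*Step 2: covering $\Gamma$.* We claim that, for $i_0\le i\le J$, the set $\Gamma$ is a union of at most $Ct_{i_0}^{-p}\delta_i^{-\ell}$ blocks of type $(\delta_i,t_i)$. For $i=i_0$, it suffices to use grids in $\mathcal X$ and in the span of $h(\mathcal X)$.

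Let $K\subset\Gamma$ be a $(\delta_i,t_i)$-block with $i_0\le i<J$. Since $t_i\le w_{i+1}$, it meets at most $3^p$ cells of side $w_{i+1}$. Moreover,

$$\delta_i^\beta\le w_{i+1}^q\le t_iw_{i+1}^{\gamma-1},\qquad\text{so that}\qquad\|\Phi^{i+1}_Q\|_\beta\le Ct_i\delta_i^{-\beta}.$$

Lemma 4.6(i), applied in each of these cells, splits $K$ into $Cb^{\nu\ell}$ blocks of type $(\delta_ib^{-\nu},t_{i+1})$. A grid in the span of $h(\mathcal X)$ splits each of them into $Cb^{(\zeta-\nu)\ell}$ blocks of type $(\delta_{i+1},t_{i+1})$. The number of blocks is thus multiplied by at most $Cb^{\zeta\ell}=C(\delta_i/\delta_{i+1})^\ell$, which proves the claim.

Finally, Lemma 4.6(ii) with $u=0$ gives

$$\frac12\le\mu(\Gamma)\le C\,t_{i_0}^{-p}\,\delta_J^{-(\ell-1)}\,t_J^{p-1}.$$

The right side is a constant times $b$ raised to the negative power (4.11). This is a contradiction for $b$ large. □

## A Appendix

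### A.1 Hölder functions

The following standard facts hold on a Euclidean space or on a closed cube of side at least one. Except in (H6), the constants do not depend on the cube. See Hörmander (1976, Appendix A) for (H1) and (H4), Stein (1970, Chapter VI) for (H2), and Kolmogorov and Tikhomirov (1959) for (H6). Fact (H3) follows from the definition of the norm, and (H5) is Taylor's formula.

**(H1)** We have $\|F\|_\alpha\le C\|F\|_{\alpha'}$ for $\alpha\le\alpha'$, and $\|F(T\,\cdot)\|_\alpha\le\max(1,T)^\alpha\|F\|_\alpha$. Products satisfy

$$\|FG\|_\alpha\le C\big(\|F\|_\alpha\sup|G|+\|G\|_\alpha\sup|F|\big).$$

Compositions satisfy $\|F\circ\phi\|_\alpha\le C\|F\|_\alpha$. Here $C$ depends on a bound for $\max_i\|\partial_i\phi\|_{\alpha-1}$ if $\alpha>1$, and for the Lipschitz constant of $\phi$ if $\alpha\le1$. For $\alpha>1$, the inverse function theorem holds in this class, with bounds depending only on $\max_i\|\partial_i\phi\|_{\alpha-1}$ and on a bound for $(D\phi)^{-1}$.

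**(H2)** A function $F$ on a cube has an extension to the whole space with norm at most $C\|F\|_\alpha$.

**(H3)** If finitely many functions $F_i$ have disjoint supports, then $\|\sum_iF_i\|_\alpha\le3\max_i\|F_i\|_\alpha$.

**(H4)** If $w\le1$, $\sup|F|\le Cw^\gamma$ and $\|F\|_\gamma\le C$, then $\|F(w\,\cdot)\|_\gamma\le C'w^\gamma$. In particular, $\|F\|_\alpha\le C''w^{\gamma-\alpha}$ for $1\le\alpha\le\gamma$.

**(H5)** If $A$ is a similarity of ratio $t$ from a unit cube into the domain of $F$, then $F\circ A=P+E$, where $P$ is a polynomial of degree at most $\lfloor\alpha\rfloor$ and $\|E\|_\alpha\le Ct^\alpha\|F\|_\alpha$.

**(H6)** For $w\le1$, any subset of a $\gamma$-Hölder ball on a fixed cube of $\mathbb R^p$ contains a $w^\gamma$-net of itself, in the supremum norm, with at most $\exp(Cw^{-p})$ elements.

### A.2 Parametrization of semialgebraic sets

**Theorem A.1** (Yomdin, 1987; Gromov, 1987). *Let $Z\subset[-A,A]^k$ be a compact semialgebraic set of dimension at most $m$, defined by polynomial equations and inequalities whose degrees sum to at most $D$. For every $\alpha\ge1$, the set $Z$ is the union of the images of at most $C$ maps $\varphi:[0,1]^m\to Z$ with $\|\varphi\|_\alpha\le C$. The constant $C$ depends on $A,k,m,D,\alpha$, but not on the coefficients of the polynomials.*

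Complete proofs are given by Burguet (2008) and by Binyamini and Novikov (2019), who state the result in their Section 1.1.1. The usual statement has open parameter cubes and bounds on the derivatives up to any prescribed order. The form above follows by extending the maps continuously to the closed cubes.
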